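# Rigidity of extreme deviations and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frisch and Sornette obtained the far tail of the sum $S_n$ of $n$ independent copies of a random variable $X$ whose density is smooth and log-concave. In integrated form, their result says that ${\rm Prob}(S_n>nx)$ is ${\rm Prob}(X>x)^n$ times a prefactor. We ask whether this relation forces the hypotheses from which it was derived. Let $X$ be unbounded above, with no other assumption on its law, and put $H(x)=-\ln{\rm Prob}(X>x)$. Suppose that for a single $n\ge2$ the prefactor is asymptotic to $n^{-1/2}[\sqrt{2\pi}\,b(H(x))]^{n-1}$, where $b\to\infty$ and $b'\to0$. We prove that $H$ then differs by $o(1)$ from a smooth convex function obeying the Frisch–Sornette conditions, and that the relation holds for every $n$. The condition $b'\to0$ cannot be replaced by the smallness of $b'$.

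Democratic localization of the summands is less rigid. It passes from $n$ to $n+1$ summands, but it can first appear at any prescribed $n\ge2$. We apply the main result to products of random variables and to the identification of Weibull-type tails.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent identically distributed (iid) real random variables, let $S_n=X_1+\dots+X_n$, and write

$$G(x)={\rm Prob}(X_1>x)=e^{-H(x)},\qquad G_n(x)={\rm Prob}(S_n>nx).\tag{1}$$

Extreme deviations concern the limit $x\to+\infty$ with $n$ fixed. Throughout, $\sim$ means that the ratio of the two sides tends to one.

A large sum may be produced by one large term. For positive variables this is expressed by ${\rm Prob}(S_n>x)\sim nG(x)$, the relation that defines subexponential laws. It involves no smoothness, and if it holds for one $n\ge2$ it holds for all $n$ [1, 2].

A large sum may also be shared equally among its terms. Frisch and Sornette [3] call this *democratic localization*. They start from a probability density function (pdf) $e^{-g}$ such that, for $x\to+\infty$,

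$$g''>0,\qquad g^{(k)}/(g'')^{k/2}\to0\quad\text{for all }k\ge3.\tag{2}$$

They find that the pdf of $S_n$ at $nx$ is asymptotic to $n^{-1/2}(2\pi/g''(x))^{(n-1)/2}e^{-ng(x)}$ (see also [4]). After integration this reads

$$G_n(x)\sim\frac1{\sqrt n}\left(\frac{2\pi g'(x)^2}{g''(x)}\right)^{(n-1)/2}G(x)^n.\tag{3}$$

In this paper we study the converse problem. Frisch and Sornette regard convexity as essential, and support this with examples in which $g$ is concave. That leaves open the laws that oscillate, have gaps or atoms, or have no pdf. Can such a law obey a relation like (3)? Can it do so for three summands and not for two? We show that a regular prefactor, for a single value of $n$, forces convexity and smoothness of $H$ up to an error tending to zero.

The results are stated in Section 2 and compared with earlier work in Section 3. Section 4 deals with products and Section 5 with applications. The proofs of the two theorems are in the Appendix.

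## 2. The converse problem for sums of random variables

We make two assumptions, one on the law and one on the prefactor.

* (i) $G(x)>0$ for all $x$.
* (ii) The function $b$ is positive and continuously differentiable on $[0,\infty)$, with $b(t)\to\infty$ and $b'(t)\to0$ as $t\to\infty$.

Only large values of $t$ matter, so the powers $ct^\nu$ with $0<\nu<1$ are allowed. The relation to be studied is

$$G_n(x)\sim\frac1{\sqrt n}\left[\sqrt{2\pi}\;b(H(x))\right]^{n-1}G(x)^n,\qquad x\to+\infty.\tag{4}$$

It involves only tail probabilities, and it is unaffected by a change of origin or of unit.

**Theorem 1.** *Under* (i) *and* (ii)*, the following statements are equivalent.*

* (a) *Relation* (4) *holds for one integer $n\ge2$.*
* (b) *Relation* (4) *holds for every integer $n\ge2$.*
* (c) *$H=f+o(1)$, where for large $x$ the function $f$ is $C^2$, with $f'>0$, $f''>0$ and*
$$f'/\sqrt{f''}\sim b(f).\tag{5}$$
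* (d) *Statement* (c) *holds with a $C^\infty$ function $f$ that obeys the conditions* (2)*.*

*When they hold, take $f$ as in* (d)*. Then $x^2f''(x)\to\infty$. For every $n\ge2$, given $S_n>nx$, the vector $\sqrt{f''(x)}\,(X_i-x)_{i\le n}$ converges in law to the standard Gaussian on the hyperplane $\sum z_i=0$.*

The error in (c) is additive, so that $G\sim e^{-f}$.

Every law considered by Frisch and Sornette is covered, for a suitable $b$. Indeed, let $f\to\infty$ obey (2) and put $\sigma=(f'')^{-1/2}$, so that $\sigma'\to0$. For each $T>0$ and large $x$ we have $\sigma f'(x)\ge\sigma\int_{x-T\sigma}^xf''\to T$. The function defined by $b(f)=\sigma f'$ therefore tends to infinity, and $b'=1/b+\sigma'\to0$. Moreover,

$$\sigma^k(\ln f')^{(k)}\to0\quad\text{for all }k\ge1,\tag{6}$$

because the left side is a polynomial without constant term in the quantities $\sigma^jf^{(j)}/b(f)$, $j\ge2$. Thus $f\pm\ln f'$ also obey (2). A pdf $e^{-g}$ obeying (2) has $H=g+\ln g'+o(1)$, and so satisfies (d).

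Here is the idea behind the implication from (a) to (d). Lowering $H$ makes the variables stochastically larger and increases $G_n$. Hence, if a smooth graph touches that of $H$ from above at $x$, the ratio $G_n(x)/G(x)^n$ is at least the corresponding ratio for the smooth graph. Contact from below gives the reverse inequality. For a smooth graph the ratio measures curvature, by (3).

We use test graphs whose curvature is slightly less than (5) prescribes. They cannot touch $H$ from above. When one of them touches from below, the two ratios are nearly equal, and this keeps $H$ close to it over the whole range explored by the summands. The main work is to control $H$ between such contacts.

Some restriction on $b$ is necessary. For the gamma law of shape $a$,

$$G_n(x)/G(x)^n\sim x^{n-1}\,n^{na-1}\,\Gamma(a)^n/\Gamma(na).$$

So (4) holds with $b(t)=c_nt$, and Stirling's formula gives

$$c_n=a^{-1/2}\exp\left[\frac{1+1/n}{12a}+O(a^{-3})\right].$$

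For large $a$, the constants $c_2$ and $c_3$ are small and distinct. The implication from (a) to (b) thus fails for linear functions $b$ of arbitrarily small slope. For faster growth, even (b) need not imply convexity. The Pareto tail $G(x)=x^{-3/2}$ has $G_n(x)\sim n^{-1/2}x^{-3/2}$, which is (4) for every $n$ with $b(t)=e^t/\sqrt{2\pi}$.

One may expect democratic localization to be independent of $n$ as well. Say that a law satisfying (i) is *$n$-democratic* if, for every $\delta>0$,

$${\rm Prob}\Big(\max_{i\le n}|X_i-x|>\delta x\;\Big|\;S_n>nx\Big)\to0.\tag{7}$$

The laws of Theorem 1 have this property for all $n$. In general, however, democracy may require a quorum.

**Theorem 2.** *Under* (i)*, the set of $n\ge2$ for which the law is $n$-democratic is either empty or of the form $\{N,N+1,\dots\}$. Every $N\ge2$ occurs for some law with a bounded pdf.*

## 3. Relation with other work on convolution tails

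The passage from (d) to (b) and to Gaussian fluctuations is essentially known. Balkema, Klüppelberg and Resnick [4] proved the convolution formula when $(g'')^{-1/2}$ is self-neglecting, allowing summands with different laws. Asmussen, Hashorva, Laub and Taimre [5] treat Weibull-like tails in detail. Conditional laws of the summands are studied by Broniatowski and Cao [6] for $n\to\infty$, and by Lehtomaa [7] for $n=2$. All these works assume a regular tail at the outset. We include a proof of the direct implication because our lemmas give it in a few lines.

Less is known without regularity. Broniatowski and Fuchs [8] compare $G_n$ with $G^n$ on a logarithmic scale, where the prefactor is lost. Feldheim and Feldheim [9, Theorem 2] prove that $\limsup G_n/G^n=\infty$ for $n\ge2$ and every law on $[0,\infty)$ with noncompact support. Theirs is the closest work to ours. We take from it the idea of forming a convex minorant and examining the point of largest excess between two contacts.

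For tails that are not too light, results that restrict a law through the behavior of a convolution ratio go back to Chover, Ney and Wainger [10]; see also Foss and Korshunov [11]. Statements of this kind are called Mercerian [12, Chapter 5]. We know of no earlier one for the democratic régime. To our knowledge, the implications from (a) to (b), (c) and (d) are new, as is Theorem 2.

Two further ideas are borrowed. Comparing laws through the convexity of a quantile plot is due to van Zwet [13]. The use of touching test functions and of a Harnack-type estimate is modelled on the theory of nonlocal elliptic equations [14]. No result from these works is needed.

## 4. Products of random variables

Let $m_1,m_2,\dots$ be positive, unbounded and iid, and put $L(y)=-\ln{\rm Prob}(m_1>y)$. The variables $X_i=\ln m_i$ have $H(x)=L(e^x)$. Multipliers with $L(y)=Cy^\gamma$ are of the kind that generate stretched exponentials in [3]. For them (5) holds with $b(t)=\sqrt t$, whatever $C$ and $\gamma$ are. Hence

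$${\rm Prob}(m_1\cdots m_n>y^n)\sim\frac1{\sqrt n}\,\big(2\pi L(y)\big)^{(n-1)/2}e^{-nL(y)}.\tag{8}$$

Theorem 1 identifies all the multipliers that obey this parameter-free relation. *If* (8) *holds for one $n\ge2$, it holds for all. This happens exactly when $L(e^x)=f(x)+o(1)$ for a $C^2$ function $f$ with $f'>0$ and $(f/f')'\to0$.* Indeed $(f/f')'=1-ff''/f'^2$.

Put $\gamma(y)=(f'/f)(\ln y)$. Integrating $f'/f$ gives

$$L\big(\lambda^{1/\gamma(y)}y\big)\sim\lambda L(y)\quad\text{for every }\lambda>0.$$

So the validity of (8) at one generation $n\ge2$ of a multiplicative process forces $L$ to be locally a power, with exponent $\gamma(y)$.

## 5. Applications

### 5.1 Weibull-type tails

*Let $\gamma>1$ and $n\ge2$. Under* (i)*, the relation*

$$G_n(x)\sim\frac1{\sqrt n}\left(\frac{2\pi\gamma}{\gamma-1}\,H(x)\right)^{(n-1)/2}G(x)^n\tag{9}$$

*holds if and only if $H=f+o(1)$, with $f''$ continuous, positive and regularly varying of index $\gamma-2$.*

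Here (5) says that $(f/f')'\to1/\gamma$. It follows that $xf'/f\to\gamma$, so $f$ is regularly varying of index $\gamma$ and $f''\sim\gamma(\gamma-1)f/x^2$. Conversely, if $f''$ is regularly varying of index $\gamma-2$, Karamata's theorem [12] gives $f'\sim xf''/(\gamma-1)$ and $f\sim xf'/\gamma$. These imply (5).

Relation (9) is much more restrictive than regular variation of $H$. For example, $H(x)=x^2+\sin x$ is smooth and convex, yet violates (9) for every $n\ge2$. Otherwise we would have $f''\to2$, and the second differences of $H$ with step $\pi$ would converge.

### 5.2 Nearly exponential tails

Suppose that (i) holds, and that (4) holds for one $n\ge2$ with $b(t)=ct^\nu$, where $1/2<\nu<1$. By (5), $d\ln f'/df\sim c^{-2}f^{-2\nu}$, which is integrable. Hence $f'$ has a finite limit $\theta>0$, and $f''\sim c^{-2}\theta^2(\theta x)^{-2\nu}$. Two integrations give

$$H(x)=\theta x-(1+o(1))\,\frac{(\theta x)^{2-2\nu}}{c^2(2\nu-1)(2-2\nu)}.\tag{10}$$

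The prefactor thus determines the first two terms of $H$, up to the choice of unit.

### 5.3 Densities

The hypothesis of Theorem 1 concerns tail probabilities, and we do not prove a converse starting from the pdf form of (3). The conclusion does extend to a pdf $p$ that is eventually nonincreasing.

Assume (d). Then $G(x+u/f'(x))/G(x)\to e^{-u}$ for every real $u$. For $u>0$ and large $x$,

$$G(x)-G(x+u/f')\le u\,p(x)/f'\le G(x-u/f')-G(x).$$

Divide by $uG(x)$, let $x\to\infty$, and then let $u\to0$. This gives $p\sim e^{-g}$ with $g=f-\ln f'$. By (6), $g$ obeys (2). We have recovered the original hypotheses of [3], up to a factor tending to one.

## Appendix

## A. Proof of Theorem 1

Assumptions (i) and (ii) are in force and $n\ge2$ is fixed. By (ii), $b(t)=o(t)$, and $b(s)\sim b(t)$ uniformly for $|s-t|\le Cb(t)$, for each constant $C$.

A *reference function* is a continuous convex function $\Psi:\mathbb R\to[0,+\infty]$ with the following properties:

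* it vanishes on a left half-line and tends to $+\infty$;
* wherever it is large and finite, it is $C^2$ with $\Psi''>0$;
* $\Psi'/\sqrt{\Psi''}$ is asymptotic to a positive constant times $b(\Psi)$ as $\Psi\to\infty$.

Its *copies* are the functions $\psi(x)=\Psi(\alpha x+\beta)$ with $\alpha>0$. For a copy $\psi$ and a point $x$, put

$$t=\psi(x),\quad\theta=\psi'(x),\quad\sigma=\sigma(x)=\psi''(x)^{-1/2},\quad B=\theta\sigma,\quad M=n^{-1/2}(\sqrt{2\pi}B)^{n-1}e^{-nt}.$$

We call $t$ the *level*. In Lemmas 1–4, limits refer to $t\to\infty$. They are uniform over the copies of a given $\Psi$, because the statement of Lemma 1 is invariant under affine changes of $x$.

Let $\mathcal N$ be the standard Gaussian law on the hyperplane $\sum_{i\le n}z_i=0$. Let $\xi$ be one of its coordinates, a centered Gaussian variable of variance $1-1/n$. Brackets $\langle\cdot\rangle$ denote averages over $\xi$.

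**Lemma 1.** *Locally uniformly in $z$,*

$$\omega(z)\equiv\psi(x+\sigma z)-t-Bz\to\frac{z^2}2,\qquad\frac{\psi'(x+\sigma z)}\theta\to1,\qquad\frac{\sigma(x+\sigma z)}{\sigma}\to1.\tag{A.1}$$

*Let $Y_1,\dots,Y_n$ be iid with tail $e^{-\psi}$. Fix numbers $c_i$ with sum one, and write*

$$Y_i=x+\sigma Z_i+c_iU/\theta,\qquad\textstyle\sum Z_i=0.$$

*Then ${\rm Prob}(U>0)\sim M$. Given $U>0$, the law of $(Z,U)$ converges in total variation to the product of $\mathcal N$ and the standard exponential law.*

The derivative of $\ln\psi'$ with respect to the level is $\psi''/\psi'^2$. On levels within $CB$ of $t$, this is asymptotic to $B^{-2}$. So $\ln\psi'$ varies there by $O(1/B)$, and we get $\psi'\sim\theta$ and $\psi''\sim\sigma^{-2}$. Since $C$ is arbitrary, (A.1) follows.

The pdf of $Y_i$ at $x+\sigma z$ is $\theta e^{-t-Bz}q(z)$, where $q=(1+\omega'/B)e^{-\omega}$, and $q=0$ where $\psi=\infty$. The function $\omega$ is convex and nonnegative. At large levels it therefore satisfies $\omega(z)\ge|z|/4$ for $|z|\ge1$. For $T\ge1$,

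$$\int_{|z|>T}q\le\int_{|z|>T}e^{-\omega}+B^{-1}e^{-\omega(T)}.$$

Hence $q\to e^{-z^2/2}$ in $L^1$ and locally uniformly, while $e^{-\omega}\to e^{-z^2/2}$ uniformly. With $z_n=-\sum_{i<n}z_i$, we obtain

$${\rm Prob}(U>0)=B^{n-1}e^{-nt}\int e^{-\omega(z_n)}\prod_{i<n}q(z_i)\,dz_i\sim M.$$

Finally, the joint pdf of $(Z_1,\dots,Z_{n-1},U)$ is

$$B^{n-1}e^{-nt}e^{-u}\prod_{i\le n}q(z_i+c_iu/B).$$

The conditional pdf thus converges pointwise to the claimed limit, and Scheffé's lemma applies. QED.

For $\eta\ge0$, we measure the excess of $H$ over $\psi+\eta$ near $x$ by

$$D_\eta(x)=\big\langle\min\{1,(H-\psi-\eta)_+(x+\sigma\xi)\}\big\rangle,\qquad D=D_0.$$

**Lemma 2.** *Whatever the law of $X_1$,*

$$G_n(x)\ge e^{-n\eta}M\,\big[1-2n^2D_\eta(x)-o(1)\big].\tag{A.2}$$

*If $\psi\le H$ on $\mathbb R$, then also*

$$G_n(x)\le M\,\big[1-\tfrac14D(x)+o(1)\big].\tag{A.3}$$

Take independent standard exponential variables $\tau_i$, and realize

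$$X_i=\inf\{y:H(y)\ge\tau_i\},\qquad Y_i=\psi^{-1}(\tau_i).$$

Put $W_i=x+\sigma Z_i$. Since $H$ is right-continuous,

$$X_i\le W_i\iff\psi(Y_i)-\psi(W_i)\le(H-\psi)(W_i).\tag{A.4}$$

By Lemma 1, given $U>0$ and outside an event of probability $o(1)$, we have $\theta/2\le\psi'\le2\theta$ between $W_i$ and $Y_i$ for every $i$. We discard that exceptional event.

First let $\eta=0$ and choose $c_i=1/n$. Since $\sum W_i=nx$, the inequality $S_n\le nx$ forces $X_i\le W_i$ for some $i$. If also $U>0$, then (A.4) gives $U\le2n(H-\psi)(W_i)$. By the convergence in total variation, this has conditional probability at most $2nD+o(1)$. Summing over $i$ proves (A.2) for $\eta=0$.

For general $\eta$, condition on all the $\tau_i$ exceeding $\eta$. This event has probability $e^{-n\eta}$ and replaces $H$ by $(H-\eta)_+$. The case just proved then gives (A.2).

Now let $\psi\le H$, so that $X_i\le Y_i$, and choose $(c_i)=(1,0,\dots,0)$. The inequality $S_n>nx$ forces $U>0$ and $X_1>W_1$. By (A.4) it then forces $2U>(H-\psi)(W_1)$. Given $U>0$, the last event has probability

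$$\big\langle e^{-(H-\psi)(x+\sigma\xi)/2}\big\rangle+o(1).$$

Since $e^{-v/2}\le1-\frac14\min(1,v)$ for $v\ge0$, (A.3) follows. QED.

In Lemmas 3–6 we assume (4) for the given $n$. For $0<\epsilon<1/2$, define

$$J(t)=J_\epsilon(t)=\int_0^t\exp\Big(-(1-\epsilon)\int_0^sb^{-2}\Big)\,ds.$$

This function is increasing and concave. Let $\Psi$ be its inverse, extended by $0$ on the left and, if $J$ is bounded, by $+\infty$ on the right. Then $\Psi''=(1-\epsilon)\Psi'^2/b(\Psi)^2$, so $\Psi$ is a reference function. We call its copies *barriers*. They have $B=b(t)/\sqrt{1-\epsilon}$. The thresholds implied by the word "large" may depend on $\epsilon$ and on the law, but never on the barrier.

At a point where $v\equiv H-\psi\ge0$, relation (4) reads

$$\frac{G_n(x)}M=(1+o(1))\,(1-\epsilon)^{(n-1)/2}\left(\frac{b(t+v)}{b(t)}\right)^{n-1}e^{-nv}.\tag{A.5}$$

**Lemma 3.** *Let $0\le\eta\le1$. If a barrier satisfies $H(x)=\psi(x)+\eta$ at a point of large level, then $D_\eta(x)\ge\epsilon/(5n^2)$.*

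By (A.5), $e^{n\eta}G_n(x)/M\le1-\epsilon/2+o(1)$. Comparison with (A.2) gives $2n^2D_\eta(x)\ge\epsilon/2-o(1)$. QED.

**Lemma 4.** *For each $T>0$ there is a constant $C_T$, depending only on $T$ and $n$, with the following property. Let $\psi\le H$ be a barrier, and put $v=H-\psi$ and $w=\min(1,v)$. At points of large level,*

$$D(x)\le4(n+1)\,\big(v(x-)+\epsilon\big),\tag{A.6}$$

$$\sup_{|z|\le T}w(x+\sigma z)\le C_T\,\big(v(x-)+\epsilon\big)^{1/2}.\tag{A.7}$$

Since $b'/b\to0$, the factor containing $b$ in (A.5) lies between $e^{-v}$ and $e^v$ at large levels. Hence

$$1-n\epsilon-(n+1)v(x)\le G_n(x)/M\le e^{-v(x)}.\tag{A.8}$$

The left inequality and (A.3) give (A.6) with $v(x)$ in place of $v(x-)$. As $D$ is continuous, we may pass to the left limit.

Let $x'=x+\sigma z$ with $|z|\le T$. By (A.1), $\sigma(x')\sim\sigma$. The Cauchy–Schwarz inequality, applied to the ratio of the pdf's of $z+\xi$ and $\xi$, gives

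$$D(x')=\big\langle w(x+\sigma(z+\xi))\big\rangle+o(1)\le e^{T^2}D(x)^{1/2}+o(1).$$

The right inequality of (A.8) and (A.2), both taken at $x'$, give

$$\tfrac12w(x')\le1-e^{-v(x')}\le2n^2D(x')+o(1).$$

Combining these with (A.6), and absorbing $o(1)$ into $\sqrt\epsilon$, we obtain (A.7). QED.

To produce barriers below $H$, put $K=J\circ H$. For an increasing affine function $\ell$, the barrier $\Psi\circ\ell$ lies below $H$ exactly when $\ell\le K$. Let $\check K\ge0$ be the greatest convex minorant of $K$ on $\mathbb R$, and let

$$\mathcal C=\{x:\check K(x)=K(x-)\}.$$

Since $K(x-)$ is lower semicontinuous, $\mathcal C$ is closed. The function $\check K$ is affine on each component of the complement, as otherwise it could be raised along a short chord.

**Lemma 5.** *The function $J$ is unbounded, and the set $\mathcal C$ is unbounded above.*

Let $a_\epsilon=\liminf_{x\to\infty}K(x)/x$. We first show that, if $a_\epsilon<\infty$, there is a finite $t_1$ such that

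$$K(x)\le J(t_1)+a_\epsilon x\quad\text{for all }x\ge0.\tag{A.9}$$

Choose $A$ with ${\rm Prob}(|\xi|>A)<\epsilon/(5n^2)$. Choose $t_1$ so large that, at all levels $t\ge t_1$, Lemma 3 applies and $t-AB\ge H(0)$. Take $\alpha>\alpha'>a_\epsilon$, and suppose that $K(x)-J(t_1)-\alpha x$ is positive at some $x\ge0$.

There are arbitrarily large $R$ with $K(R)\le\alpha'R$. For such an $R$, the upper semicontinuous function $K(x)-\alpha x$ attains its maximum $\beta>J(t_1)$ over $[0,R]$ at a point $x_*$. The barrier $\psi(x)=\Psi(\alpha x+\beta)$ lies above $H$ on $[0,R]$. It equals $H$ at $x_*$, at a level $t\ge t_1$.

We claim that $\psi\ge H$ on the window $|x-x_*|\le A\sigma$, where $\sigma=\sigma(x_*)$. On the part of the window to the left of $0$, convexity gives $\psi\ge t-AB\ge H(0)\ge H$. On the right, we have $\alpha x_*\le J(t)\le\alpha'R$. Also $\alpha\sigma=BJ'(t)$, which is bounded for bounded $t$ and is $o(J(t))$ as $t\to\infty$, because $J'(t)\le J(t)/t$. Hence $\sigma=o(R)$, and the window ends before $R$ when $R$ is large. This proves the claim.

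It follows that $D(x_*)\le{\rm Prob}(|\xi|>A)$, contrary to Lemma 3. Letting $\alpha\downarrow a_\epsilon$ proves (A.9). Since $H$ is unbounded, (A.9) excludes $a_\epsilon=0$. Thus $a_\epsilon>0$ for every $\epsilon$, and $J$ is unbounded.

Suppose now that $\mathcal C$ is empty or bounded above. Then $\check K(x)=\alpha x+\beta$ on a right half-line. We must have $a_\epsilon=\alpha$, since otherwise $\check K+\delta(x-R)_+$ would be a convex minorant for small $\delta$ and large $R$. By (A.9),

$$J(H(x))=\alpha x+O(1).$$

Let $\tilde J=J_{\epsilon/2}$. The ratio $\tilde J'/J'=\exp(-\frac\epsilon2\int_0^tb^{-2})$ decreases to a limit $r$, so $a_{\epsilon/2}=r\alpha$. This forces $r>0$. Hence $\int^\infty b^{-2}<\infty$, and $J'$ has a positive lower bound. Applying (A.9) with $\epsilon/2$ shows that the increasing function $\tilde J-rJ$ is bounded. But $b(s)\le s$ for large $s$, so that for large $t$

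$$\tilde J'(t)-rJ'(t)\ge rJ'(t)\,\frac\epsilon2\int_t^\infty b^{-2}\ge\frac{c}t$$

with $c>0$. The right side is not integrable, a contradiction. QED.

**Lemma 6.** *There is a constant $C$, depending only on $n$, such that for all small $\epsilon$ the following holds. For every large $x$ there is a barrier $\psi\le H$ with $H(x-)-\psi(x)\le C\sqrt\epsilon$.*

Choose $s>0$ with

$$4(n+1)e^{-s^2/2}<1/(20n^2).\tag{A.10}$$

Put $\eta=2C_{s+1}\sqrt\epsilon$, and take $\epsilon$ so small that $\eta<1$.

Let $\ell$ be a supporting line of $\check K$ at $x$. By Lemma 5, its slope $\alpha$ is positive when $x$ is large. Put $\psi=\Psi\circ\ell\le H$ and $v=H-\psi$. If $x\in\mathcal C$, then $v(x-)=0$ and we are done. Otherwise $x$ lies in a bounded component $(x_1,x_2)$ of the complement of $\mathcal C$, and $x_1\to\infty$ as $x\to\infty$. At its ends $v(x_j-)=0$, so Lemma 4 gives

$$D(x_j)\le4(n+1)\epsilon,\qquad v(y)<\eta\ \text{ for }|y-x_j|\le(s+1)\sigma(x_j).\tag{A.11}$$

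We show that $v\le\eta$ on $[x_1,x_2]$.

Suppose not. Then $J(H-\eta)-\ell$ attains a positive maximum $\alpha h$ on $[x_1,x_2]$, at a point $x_*$. The shifted barrier $\tilde\psi(y)=\psi(y+h)$ satisfies $H\le\tilde\psi+\eta$ on $[x_1,x_2]$, with equality at $x_*$. In particular $v(x_*)>\eta$, so by (A.11)

$$|x_*-x_j|>(s+1)\sigma(x_j),\qquad j=1,2.\tag{A.12}$$

Put $\tilde\sigma=\sigma(x_*+h)$ and $\tilde w=\min\{1,(H-\tilde\psi-\eta)_+\}$. Then $\tilde w\le\min(1,v)$ everywhere, and $\tilde w=0$ on $[x_1,x_2]$. Lemma 3, applied to $\tilde\psi$, gives

$$\langle\tilde w(x_*+\tilde\sigma\xi)\rangle\ge\epsilon/(5n^2).$$

Choose $A$ with ${\rm Prob}(|\xi|>A)<\epsilon/(10n^2)$. One of the two sets

$$I_1=[x_*-A\tilde\sigma,\,x_1),\qquad I_2=(x_2,\,x_*+A\tilde\sigma]$$

then contributes at least $\epsilon/(20n^2)$ to this average. Call it $I_j$. We check that

$$|x_j-(x_*+h)|\le A\tilde\sigma.\tag{A.13}$$

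* If $j=1$, some $y\in I_1$ has $\tilde w(y)>0$. Then $\psi(x_1)=H(x_1-)\ge H(y)>\psi(y+h)$. Thus $x_*+h>x_1>y+h\ge x_*+h-A\tilde\sigma$.
* If $j=2$, then $x_2<x_*+A\tilde\sigma$. Also $\psi(x_2)=H(x_2-)\ge H(x_*)>\psi(x_*+h)$, so $x_2>x_*+h$.

By (A.13) and (A.1), $\sigma(x_j)\sim\tilde\sigma$. For large $x$, (A.12) then gives $|x_*-x_j|\ge s\tilde\sigma$. For $y\in I_j$ we have $(y-x_*)^2\ge(y-x_j)^2+s^2\tilde\sigma^2$. So on $I_j$ the pdf of $x_*+\tilde\sigma\xi$ is at most $e^{-s^2/2}$ times that of $x_j+\tilde\sigma\xi$. By (A.10) and (A.11), the contribution of $I_j$ is at most

$$e^{-s^2/2}\,\big(D(x_j)+o(1)\big)<\epsilon/(20n^2).$$

This is a contradiction. QED.

We can now prove the theorem. The link between its statements is the following property: *there is a function $\rho(x)>0$ such that, locally uniformly in $z$,*

$$H(x+\rho(x)z)=H(x)+b(H(x))\,z+\tfrac12z^2+o(1),\qquad x\to\infty.\tag{A.14}$$

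**From (a) to (A.14).** Fix $T$ and take $\epsilon$ small. For large $x$, let $\psi$ be the barrier of Lemma 6. By (A.7), $0\le H-\psi\le C'\epsilon^{1/4}$ within $T\sigma$ of $x$, where $C'$ depends only on $T$ and $n$. Put $\rho=\sigma\,b(H(x))/B$, so that $\rho/\sigma\to\sqrt{1-\epsilon}$. By (A.1), the error in (A.14) for $|z|\le T$ is at most

$$C'\epsilon^{1/4}+\epsilon T^2/2+o(1).$$

Letting $T\to\infty$ and $\epsilon\to0$ along a suitable sequence, slowly enough as $x\to\infty$, gives (A.14).

**From (c) to (A.14).** The proof of (A.1) uses only large levels, so it applies to $f$. Take $\rho=b(H(x))/f'(x)$, which is asymptotic to $f''(x)^{-1/2}$.

**From (A.14) to (d).** Start from a large $x_0$, and put $\rho_j=\rho(x_j)$, $b_j=b(H(x_j))$ and $x_{j+1}=x_j+\rho_j$. Each step increases $H$ by at least $1$, so $x_j\to\infty$. By (A.14) and (ii), $b_{j+1}\sim b_j$.

Starting from $x_{j+1}$, the function $H$ increases by $(1+o(1))b_j$ over the distance $\rho_{j+1}$. By (A.14) at $x_j$, it increases by $(1\pm\delta+o(1))b_j$ over the distance $(1\pm\delta)\rho_j$. Monotonicity of $H$ therefore gives $\rho_{j+1}\sim\rho_j$.

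With $z=(y-x_j)/\rho_j$, let $P_j(y)=H(x_j)+b_jz+z^2/2$. Both $P_j$ and $P_{j+1}$ are within $o(1)$ of $H$ on $[x_j,x_{j+1}]$. Their difference is a quadratic polynomial in $z$, so its coefficients tend to zero. Fix a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $1$, and set

$$f=P_j+\chi(z)\,(P_{j+1}-P_j)\quad\text{on }[x_j,x_{j+1}].$$

Then $f$ is $C^\infty$ and $H=f+o(1)$. Uniformly on these intervals,

$$\rho_jf'=b_j+O(1),\qquad\rho_j^2f''\to1,\qquad\rho_j^kf^{(k)}\to0\quad(k\ge3).$$

Since $b(f)\sim b_j$ there, (d) follows.

**From (d) to (b).** Here $n\ge2$ is arbitrary. By (2), $\sigma=(f'')^{-1/2}$ has $\sigma'\to0$. Hence $\sigma=o(x)$ and $x^2f''\to\infty$, as in [3, Lemma 1].

Fix a small $\delta>0$, and choose $x_0$ beyond which $f$ is convex and $f-\delta\le H$. The tangent to $f-\delta$ at a point $x_1>x_0$ takes at $x_0$ the value

$$f(x_0)-\delta-\int_{x_0}^{x_1}(y-x_0)f''(y)\,dy,$$

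which is negative for large $x_1$. Let $\psi$ be $f-\delta$ beyond such an $x_1$, and the positive part of the tangent before it. This is a reference function, with $\psi\le H$ and $D\le\delta+o(1)$. Lemma 2 gives

$$1-2n^2\delta-o(1)\le G_n(x)/M\le1+o(1).$$

Moreover, $M$ is asymptotic to $e^{n\delta}$ times the right side of (4). Letting $\delta\to0$ proves (b).

In the coupling of Lemma 2, the event $S_n>nx$ is contained in the event $U>0$, and has conditional probability at least $1-2n^2\delta-o(1)$. On it, $0\le Y_i-X_i<U/\theta=\sigma U/B$. Since $B\to\infty$ and $\delta$ is arbitrary, Lemma 1 gives the Gaussian limit.

Finally, (b) implies (a) and (d) implies (c) trivially. This proves Theorem 1.

## B. Proof of Theorem 2

Suppose that the law is $n$-democratic, with $n\ge2$. For $y>0$, the event $\{X_1>y,\ X_2>0,\dots,X_n>0\}$ implies $S_n>y$ with $X_1>2y/n$. Hence $G(y)=o({\rm Prob}(S_n>y))$. For fixed $R$ we also have

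$${\rm Prob}(S_{n+1}>s)\ge G(R)\,{\rm Prob}(S_n>s-R).$$

Thus $G(s-R)=o({\rm Prob}(S_{n+1}>s))$ as $s\to\infty$. Given $S_{n+1}>s$, each difference $s-X_j$ therefore tends to $+\infty$ in probability.

If we condition further on $X_j$, the other $n$ variables are conditioned on their sum exceeding $s-X_j$. By (7), $nX_i/(s-X_j)\to1$ in probability for all $i\ne j$. There are at least three indices, so all the ratios $X_i/X_{i'}$ tend to one. It follows that $(n+1)X_i/s\to1$, and the law is $(n+1)$-democratic. This proves the first assertion.

The Gaussian law has $N=2$, by Theorem 1. Let $N\ge3$ and choose $\mu$ with $1/N<\mu<1/(N-1)$. For $k\ge1$ put

$$T_k=16^k,\qquad\Lambda_k=8^k=T_k^{3/4},\qquad V_k=[T_k,3T_k].$$

Let $\mathcal A$ be obtained from $[0,\infty)$ by deleting, in each $V_k$, the points $y$ for which the fractional part of $y/\Lambda_k$ exceeds $\mu$. We take the pdf

$$p(y)=c\,e^{-y+\sqrt y}\,\mathbf 1_{\mathcal A}(y),$$

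where $c$ is the normalizing constant. Since $\sum_{i\le n}\sqrt{y_i}\le(n\sum y_i)^{1/2}$, we have for each $n$

$${\rm Prob}(S_n\ge s)\le e^{-s+O(\sqrt s)}.\tag{B.1}$$

*The law is $N$-democratic.* The interval $[x/2,2x]$ meets at most one $V_k$. So there is a $\Lambda$ of order $x^{3/4}$ such that $\mathcal A$ contains every $y\in[x/2,2x]$ for which $y/\Lambda$ has fractional part at most $\mu$.

Write $Nx=\Lambda(q+r)$, with $q$ an integer and $0\le r<1$. Split $q$ into $N$ integers $q_i$ within $1$ of $q/N$, and put $y_i=\Lambda(q_i+r/N)$. Then $\sum y_i=Nx$ and $y_i\sim x$. Since $\mu>1/N$, each $[y_i,y_i+1]$ lies in $\mathcal A$ for large $x$. Integrating over the product of these intervals gives

$$G_N(x)\ge\exp\big[-Nx+(N-o(1))\sqrt x\,\big].\tag{B.2}$$

By (B.1), the event $S_N\ge Nx+x^{3/4}$ is negligible compared with (B.2). Suppose instead that $Nx<S_N<Nx+x^{3/4}$ and $\max|X_i-x|>\delta x$. For large $x$, strict concavity of the square root gives $\sum\sqrt{X_i}\le(N-c_\delta)\sqrt x$, with $c_\delta>0$. This region has polynomial volume, so its probability is negligible too. This proves (7) for $N$ summands.

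*The law is not $n$-democratic for $n=N-1$.* Take $x=2T_k+\mu\Lambda_k$ with $k$ large. If all the $X_i$ lie in $V_k$, the fractional part of $S_n/\Lambda_k$ is at most $n\mu<1$. The inequality $S_n>nx$ then forces $S_n\ge nx+(1-n\mu)\Lambda_k$. By (B.1), this has probability $o(e^{-nx})$.

On the other hand, the points

$$y_1=T_k/2+n\mu\Lambda_k,\qquad y_2=7T_k/2,\qquad y_i=2T_k\quad(3\le i\le n)$$

have sum $nx$, and each $[y_i,y_i+1]$ lies in $\mathcal A$. Hence $G_n(x)\ge c'e^{-nx}$ with $c'>0$. Given $S_n>nx$, with probability tending to one some $X_i$ lies outside $V_k$, and so differs from $x$ by more than $x/3$.

Thus (7) fails for $N-1$ summands. By the first assertion, it fails for every $n$ with $2\le n<N$. This proves Theorem 2.
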